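\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}

\title{\bf Exact rejection of outliers in ordinal response model\\ via weighted divergence approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far an estimator in the ordinal response model can ignore outlying covariates. Momozaki and Nakagawa stated that the density-power and $\gamma$-estimators have bounded and redescendent influence functions under a tail condition on the link. We determine exactly when this conclusion holds. With one covariate, the density-power estimator needs no tail condition as long as the link does not oscillate. With two or more covariates, both influence functions are unbounded for every link.

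We then construct affine equivariant weighted versions of both estimators that satisfy a stronger conclusion in every dimension, with no tail condition on the link and no moment or continuity condition on the covariates. Their bias is at most a constant times the contaminating mass inside a fixed ball. Contamination outside the ball has exactly no effect, even for a finite data set or a misspecified model. This holds for all contamination ratios below $(1-\Delta)/(2-\Delta)$, where $\Delta$ is the largest probability of a hyperplane of covariates, and no affine equivariant estimator improves this threshold. The estimators are asymptotically normal, and their efficiency can be made arbitrarily close to one.
\end{abstract}

\noindent{\bf Keywords}: affine equivariance; density-power divergence; $\gamma$-divergence; influence function; leverage point; redescendence

\medskip
\noindent{\bf Mathematics Subject Classification}: Primary 62F35; Secondary 62J12

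\section{Introduction}
Disease stages, credit ratings and answers on a Likert scale are recorded as categories with a natural order. The standard regression model for such a response is the ordinal response model, or cumulative link model, of \citet{mccullagh}. With the usual links, one observation with remote covariates can dominate its maximum likelihood fit.

The classical measure of this effect is the influence function \citep{hampel}. We call it redescendent if it tends to zero as the covariate vector tends to infinity, whatever the response. \citet{croux13} and \citet{iannario} obtained bounded influence by weighting, and \citet{scalera} by choosing a heavy-tailed link. \citet{mn22} used the density-power (DP) divergence of \citet{basu} and the $\gamma$-divergence of \citet{fujisawa}. Their main results, Theorems 4 and 5, state that both influence functions are bounded and redescendent if the link density $g$ and the tuning parameter $\alpha\in(0,1]$ satisfy
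\begin{equation}\label{eq:old}
\lim_{u\to\pm\infty}g(u)^\alpha u=0 .
\end{equation}
\citet{mn23} developed a Bayesian counterpart. \citet{pyne} and \citet{jana} bounded the breakdown point of the DP-estimator when responses are contaminated in a fixed design. For binary responses and exponentially light links, \citet{hayashi} studied the projection of the estimating function on the parameter vector.

Our first result replaces \eqref{eq:old} by necessary and sufficient conditions (Theorem \ref{thm:if}). It also shows that the two estimators must be modified as soon as there are two covariates.

Our main result (Theorem \ref{thm:main}) gives such a modification $T$. Let $F$ follow the model, let $\Delta$ be the largest probability that the covariates fall in a hyperplane, and let $\rho_0<(1-\Delta)/(2-\Delta)$. Then there are $C$ and $R$ such that
\begin{equation}\label{eq:main}
\bigl\|T\bigl((1-\rho)F+\rho Q\bigr)-T(F)\bigr\|\le C\rho\,Q(|x|\le R)
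\end{equation}
for all $\rho\le\rho_0$ and all distributions $Q$. Boundedness and redescendence of the influence function follow by taking a point mass $Q$ and letting $\rho\to0$. The rejection of remote points needs no model assumption. If a data set of size $n$ is not separated and has at most $h$ covariate vectors on any hyperplane, then adding up to $n-h-1$ sufficiently remote observations leaves the estimate exactly unchanged. Theorem \ref{thm:opt} shows that the threshold for $\rho$ is optimal, and that the count is optimal when there are at least two covariates.

Several ingredients have precedents. Weighting the covariates is Mallows' device \citep[see][]{hampel86}. In logistic regression, \citet{croux03} noted that a bounded loss does not bound the influence of leverage points, and added weights based on the minimum covariance determinant. Such weights can make the influence function vanish outside an ellipsoid. However, remote outliers still change the weights of the other observations, and the weights are undefined when too many covariate vectors lie in a hyperplane. \citet{desgagne} and \citet{gagnon} obtained rejection of outlying responses in the limit, in location-scale and linear models. The quantity $\Delta$ and the mixture argument behind Theorem \ref{thm:opt} come from \citet{davies93} and \citet{davies05}. The latter also attain the breakdown bound for univariate scale by discounting atoms, and we discount hyperplanes in the same spirit. Selection by pairwise comparisons goes back to Le Cam and Birg\'e \citep[see][]{birge}. The new ingredient is to compare two standardizations of the covariates at a resolution that grows with the distance between them. The outcome then depends only on a bounded part of the data.

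Section \ref{sec:model} fixes the model, and Section \ref{sec:est} defines the estimators. Section \ref{sec:if} contains the robustness theorems, Section \ref{sec:asy} the asymptotic theory, and Section \ref{sec:con} some remarks. Proofs are collected in the Appendix.

\section{Ordinal response model and its affine equivariance}\label{sec:model}
Let $y\in\{1,\dots,M\}$ with $M\ge2$, let $x\in\R^p$, and put $\tx=(1,x^\top)^\top$. The link $G$ is a distribution function with a positive, continuously differentiable density $g$. For $\theta=(\beta,\delta)\in\R^{p+M-1}$ put
\[
u_l(x;\theta)=\delta_l-x^\top\beta\quad(1\le l\le M-1),\qquad \|\theta\|=\max_l|(\delta_l,\beta)|,
\]
where $|\cdot|$ is the Euclidean norm. Thus $|u_l|\le\|\theta\||\tx|$. The parameter space is $\Theta=\{\theta:\delta_1<\dots<\delta_{M-1}\}$. On its closure $\bar\Theta$ we define
\[
f_m=f(m|x;\theta)=G(u_m)-G(u_{m-1}),\qquad u_0=-\infty,\quad u_M=\infty .
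\]
For a distribution $F$ of $(y,x)$, let
\[
\Delta=\Delta(F)=\sup\{F(x\in L):L\text{ an affine hyperplane}\},\qquad \rho^*(F)=\frac{1-\Delta}{2-\Delta}.
\]
We call $F$ a \emph{model distribution} if $\Delta<1$ and the conditional law of $y$ is $f(\cdot|x;\theta)$ for some $\theta\in\Theta$. We write $B_R=\{(y,x):|x|\le R\}$.

We identify an invertible affine map $x\mapsto Ax$ with the matrix $A$ of order $p+1$ that acts on $\tx$. The image of a measure $P$ under $(y,x)\mapsto(y,Ax)$ is written $AP$, and $\theta^A$ is defined by $u_l(Ax;\theta^A)=u_l(x;\theta)$. Note that $\|\theta\|\le\|A\|\|\theta^A\|$, where $\|A\|$ is the spectral norm. An estimator is \emph{affine equivariant} if $T(AP)=T(P)^A$. The maximum likelihood, DP- and $\gamma$-estimators have this property.

The total distance by which an observation lies on the wrong side of the cutpoints is
\[
e(y,x;\theta)=\sum_{l=1}^{M-1}\bigl\{\mathbf 1(y\le l)(-u_l)_++\mathbf 1(y>l)(u_l)_+\bigr\}.
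\]
We call $F$ \emph{overlapping} if $\int e\,dF>0$ for every $\theta\ne0$. For $M=2$ this is the condition of \citet{albert} that the data are not separated. Overlap implies $\Delta<1$, as one sees by taking all $\delta_l$ equal. Every model distribution is overlapping, because all $f_m$ are positive.

\section{Estimators via weighted robust divergence}\label{sec:est}
We write $\alpha>0$ for the tuning parameter of both divergences. With $a=f_y^\alpha$ and $b=\sum_mf_m^{1+\alpha}$, the estimators of \citet{mn22} minimize the cross entropies
\begin{align*}
d_{DP}(\theta;P)&=-\frac1\alpha\int a\,dP+\frac1{1+\alpha}\int b\,dP,\\
d_\gamma(\theta;P)&=-\frac1\alpha\log\int a\,dP+\frac1{1+\alpha}\log\int b\,dP,
\end{align*}
where $P$ is the empirical distribution. The symbol $d$ stands for either one. We keep these criteria and reweight $P$.

\subsection{Construction of the weights}
Let $P$ be a finite overlapping measure, and regard each affine map $A$ as a candidate standardization of the covariates. For $r>0$ and $t\ge1$ put
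\begin{align*}
S_r(A;P)&=\inf_{|v|=1}P\bigl\{|A\tx|\le r,\ |v^\top A\tx|\ge1/r\bigr\},\\
U_t(A;P)&=\inf_{\|\theta\|=1}\int_{|A\tx|\le t}e(y,Ax;\theta)\,dP .
\end{align*}
The first quantity is the mass left in a ball after a thin slab has been removed in the least favourable way. The second measures overlap within a ball. Two candidates are compared by
\[
\Gamma(A,A';P)=\tau\bigl\{S_{\sqrt\tau}(A;P)-S_{\sqrt\tau}(A';P)\bigr\},\qquad
\tau=\tau(A,A')=\max\{\|A'A^{-1}\|,\|AA'^{-1}\|\}.
\]
Define
\[
k(A,t;P)=\frac1{t^2}\min\Bigl\{U_t(A;P),\ \inf_{A':\,\tau(A,A')\ge t}\Gamma(A,A';P)\Bigr\},\qquad K(P)=\sup_{A,\,t\ge1}k(A,t;P).
\]
A positive score $k$ means that $A$ beats every competitor at distance $t$ or more. Lemma \ref{lem:local} shows that $0<K(P)<\infty$. For a tuning constant $c\ge2$, the weight function is
\begin{equation}\label{eq:w}
w(x;P)=\sup_{A,\,t\ge1}\left[\frac{2k(A,t;P)}{K(P)}-1-\frac{|A\tx|}{ct}\right]_+\in[0,1].
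\end{equation}
It does not change when $P$ is multiplied by a positive constant. For any affine $A_0$ we have $\tau(AA_0,A'A_0)=\tau(A,A')$, hence $k(A,t;A_0P)=k(AA_0,t;P)$, and hence $w(A_0x;A_0P)=w(x;P)$.

\subsection{Weighted DP- and $\gamma$-estimators}
Let $P^w$ be the probability measure proportional to $w(x;P)\,dP$. Let $\bar e(x;\theta)=\sum_mf_m\,e(m,x;\theta)$ be the value of $e$ that the model predicts. We propose
\begin{equation}\label{eq:T}
T(P)=\mathop{\rm arg\,min}_{\theta\in\Theta(P^w)}d(\theta;P^w),\qquad
\Theta(P^w)=\Bigl\{\theta\in\bar\Theta:\int(e-\bar e)\,dP^w\le c\Bigr\}.
\end{equation}
The constraint keeps the minimizer from escaping to infinity. At a model distribution it never excludes the true parameter, for which the integral is zero. The estimator is affine equivariant.

In general $T(P)$ is a set, and inequalities such as \eqref{eq:main} refer to each of its elements. We call an overlapping $F$ \emph{regular} if $T(F)$ is a single point of $\Theta$ at which the constraint is strict and the Hessian of $d(\cdot;F^w)$ is positive definite.

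\section{Influence functions and exact rejection for the ordinal response model}\label{sec:if}
Let $s_m=\nabla_\theta\log f_m$, $q_m=f_m^\alpha s_m$ and $\xi=\sum_mf_mq_m$. Differentiation gives
\begin{equation}\label{eq:grad}
-\nabla d_{DP}=\int\psi_{DP}\,dP,\qquad -\nabla d_\gamma=\frac{\int\psi_\gamma\,dP}{\int a\,dP},
\end{equation}
where
\[
\psi_{DP}=q_y-\xi,\qquad \psi_\gamma=\psi_{DP}-(a-b)\zeta,\qquad \zeta=\frac{\int\xi\,dP}{\int b\,dP}.
\]
We write $\psi$ for either function, with the convention $\zeta=0$ in the DP case.

Let $F$ be a model distribution. When discussing the unweighted estimators we assume that differentiation under the integral sign is allowed, as it is for bounded covariates. At the true parameter, $\psi_{DP}$ and $a-b$ have conditional mean zero given $x$. Therefore the variation of $\zeta$ does not affect the linearization of \eqref{eq:grad}. The Hessians are $J$ for $d_{DP}$ and $J/\int a\,dF$ for $d_\gamma$, and the influence function of the root of \eqref{eq:grad} is
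\begin{equation}\label{eq:J}
IF=J^{-1}\psi,\qquad J=\int\psi s_y^\top dF=\int\sum_mf_m^{1+\alpha}(s_m-\zeta)(s_m-\zeta)^\top dF .
\end{equation}
The matrix $J$ is positive definite. Indeed, $\vartheta^\top J\vartheta=0$ gives $\vartheta^\top s_m=\vartheta^\top\zeta$ for all $m$ almost surely, and this common value is zero because $\sum_mf_ms_m=0$. Summing $\vartheta^\top\nabla f_m=0$ over $m\le l$ gives $u_l(x;\vartheta)=0$ almost surely for every $l$. Since $\Delta<1$, we get $\vartheta=0$.

\subsection{Case: unweighted divergences}
Put $N(x)=\max_m|q_m|=\alpha^{-1}\max_m|\nabla_\theta f(m|x;\theta)^\alpha|$.

\begin{thm}\label{thm:if}
Let $F$ be a model distribution with $\beta\ne0$, and let $\alpha>0$.
\begin{enumerate}
\item[(i)] If $p\ge2$, then $IF_{DP}$ and $IF_\gamma$ are unbounded on every level set of $x^\top\beta$, for every link.
\item[(ii)] If $p=1$, then each of them is bounded if and only if $N$ is bounded. Moreover, $IF_{DP}$ is redescendent if and only if $N(x)\to0$ as $|x|\to\infty$, and $IF_\gamma$ is redescendent if and only if $N(x)\to0$ and $\int\xi\,dF=0$.
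\item[(iii)] If $p=1$, and $g$ and the derivatives of the functions $x\mapsto f(m|x;\theta)^\alpha$ are monotone near $+\infty$ and near $-\infty$, then $N(x)\to0$.
\end{enumerate}
\end{thm}
\noindent See Appendix \ref{app:if} for the proof.

\begin{rem}[Links covered by (iii)]
The hypothesis holds for all $\alpha>0$ whenever $g$ is given by a finite formula in arithmetic operations, $\exp$ and $\log$. Indeed, there is an o-minimal expansion of the real field that defines $\exp$ and all antiderivatives of continuous definable functions on $\R$ \citep{speissegger}. In such a structure derivatives are definable, and every definable function of one variable is monotone near $\pm\infty$ \citep[Chapter 3]{vdd}. This covers the probit, logit, log-log, complementary log-log and Student links.
\end{rem}

\begin{rem}[Condition \eqref{eq:old} is neither necessary nor sufficient when $p=1$]
The cauchit link violates \eqref{eq:old} for $\alpha\le1/2$, yet (iii) applies to it. Conversely, add to the normal density, for each $j\ge1$, a smooth nonnegative bump supported in $(-j-\frac12,-j+\frac12)$, with maximum $e^{-j}$ at $-j$ and integral at most $e^{-j^2}$. After normalization, \eqref{eq:old} holds for all $\alpha$. But $G(-j)=O(e^{-j^2/2})$, so $g(-j)G(-j)^{\alpha-1}\to\infty$ for $\alpha<1$. This is the $\delta_1$-component of $q_1$ at $u_1=-j$, so $N$ is unbounded.
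\end{rem}

\begin{rem}[The $\gamma$-estimator]
The condition $\int\xi\,dF=0$ is a real restriction. For $M=2$ and a symmetric link it always fails, since $\theta^\top\xi=u_1g(u_1)\{G(u_1)^\alpha-G(-u_1)^\alpha\}>0$ for $u_1\ne0$. The estimating function displayed by \citet{mn22} belongs to the cross entropy of \citet{fujisawa}, which normalizes separately at each $x$, and not to $d_\gamma$. \citet{kawashima} had already observed that the two versions behave differently under covariate-dependent contamination.
\end{rem}

\subsection{Case: weighted divergences}
The following is the main theorem. It holds for both divergences and for all $p\ge1$, $M\ge2$, $\alpha>0$ and $c\ge2$.

\begin{thm}\label{thm:main}
Let $T$ be the estimator \eqref{eq:T}, let $F$ be any overlapping distribution, and let $0<\rho_0<\rho^*(F)$. There are finite $C$ and $R$ such that the following hold for all $\rho\in[0,\rho_0]$ and all distributions $Q$, with $P=(1-\rho)F+\rho Q$.
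\begin{enumerate}
\item[(i)] $T(P)$ is nonempty and $\|T(P)\|\le C$.
\item[(ii)] $T(P)$ does not change when the part of $Q$ outside $B_R$ is deleted. In particular, $T(P)=T(F)$ if $Q(B_R)=0$.
\item[(iii)] If $F$ is regular, then $\|T(P)-T(F)\|\le C\rho\,Q(B_R)$.
\item[(iv)] If $F$ is a model distribution, then it is regular and $T(F)$ is its true parameter. The influence function exists and equals
\begin{equation}\label{eq:wif}
IF_w(y,x)=\frac{w(x;F)}{\int w(\cdot;F)\,dF}\,J^{-1}\psi(y,x),
\end{equation}
where $J$ and $\zeta$ are computed under $F^w$. It is bounded and vanishes outside $B_R$.
\end{enumerate}
\end{thm}
\noindent See Appendices \ref{app:w} and \ref{app:main} for the proof.

Parts (i)--(iii) do not require the link to be correctly specified, and $F$ may be an empirical distribution. For $n$ observations with $\Delta=h/n$, adding $n'$ observations gives $\rho=n'/(n+n')$. This is below $\rho^*$ exactly when $n'<n-h$.

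\subsection{Optimality of the contamination ratio}
Boundedness alone imposes no such threshold: \citet[Section 4.6]{davies05} exhibit equivariant estimators for logistic regression with breakdown point near one. The threshold appears once remote points must be ignored.

\begin{thm}\label{thm:opt}
Let $T$ be any affine equivariant estimator with nonempty values on overlapping distributions. Let $F$ be overlapping, and suppose that $T(F)$ is a single point with $\beta\ne0$. Put $\rho=\rho^*(F)$.
\begin{enumerate}
\item[(i)] There are no $C$ and $R$ for which \eqref{eq:main} holds for all $Q$.
\item[(ii)] Suppose that $p\ge2$ and that $F$ is the empirical distribution of $n$ observations, with $\Delta=h/n$. Then for every $R$ one can change $T$ by adding $n-h$ observations outside $B_R$.
\end{enumerate}
\end{thm}
\noindent See Appendix \ref{app:opt} for the proof.

\begin{rem}[Examples]
If the covariates have a density, then $\rho^*=1/2$. In the simulations of \citet{mn22}, the covariates are a normal variable, an independent Bernoulli$(1/4)$ variable and their product. They lie on two skew lines with probabilities $3/4$ and $1/4$. Hence $\Delta=3/4$, and the optimal threshold is $1/5$.
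\end{rem}

\section{Asymptotic properties for the weighted estimators and their test procedures}\label{sec:asy}
The rejection radius can be chosen independently of the sample size. Let $F_n$ be the empirical distribution of $n$ independent observations from $F$, and let $\hat\theta=T(F_n)$. Fix $0\le\epsilon<1-\Delta(F)$. After seeing the sample, an adversary adds at most $\epsilon n$ arbitrary observations, of which $n'_R$ lie in $B_R$. Let $\hat\theta^*$ be any estimate \eqref{eq:T} computed from the enlarged sample. Its covariance matrix is estimated by
\[
\hat\Sigma=\hat J^{-1}\,\frac{\sum_iw_i^2\hat\psi_i\hat\psi_i^\top}{(\sum_iw_i)^2}\,\hat J^{-1}.
\]
Here the sums run over the enlarged sample and $w_i$ are its weights. The vector $\zeta$ and the last expression for $J$ in \eqref{eq:J} are evaluated at $\hat\theta^*$ under the weighted empirical distribution.

\begin{thm}\label{thm:asy}
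Let $F$ be regular. There are nonrandom $C$ and $R$ with the following properties.
\begin{enumerate}
\item[(i)] Almost surely, for all large $n$, the estimate $\hat\theta$ is unique and $\|\hat\theta^*-\hat\theta\|\le Cn'_R/n$ for every choice of the adversary.
\item[(ii)] If $F$ is a model distribution with parameter $\theta$ and $n'_R=o_p(\sqrt n)$, then
\[
\sqrt n(\hat\theta^*-\theta)\overset{d}{\to}N(0,V),\qquad V=\int IF_w\,IF_w^\top\,dF,\qquad
\frac{\hat\beta_j^*-\beta_j}{\hat\Sigma_{jj}^{1/2}}\overset{d}{\to}N(0,1).
\]
\item[(iii)] If, in addition, the Fisher information $\mathcal I=\int s_ys_y^\top dF$ is finite, then $\lim_{c\to\infty}\lim_{\alpha\to0}V=\mathcal I^{-1}$.
\end{enumerate}
\end{thm}
\noindent See Appendix \ref{app:asy} for the proof. For covariates with a density, the Wald test of $\beta_j=0$ thus keeps its asymptotic level even when almost half of the data are remote outliers.

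\section{Conclusion and remarks}\label{sec:con}
We characterized boundedness and redescendence for the DP- and $\gamma$-estimators, and found that both fail with more than one covariate. The weights \eqref{eq:w} restore both properties with no tail condition on the link. They also strengthen them to a bound for finite contamination and to exact rejection, up to the best possible ratio.

There are three limitations. First, $C$ and $R$ depend on $F$ and $\rho_0$, and we have not optimized them. Second, remote observations are discarded even when they follow the model, so the efficiency statement concerns a fixed design distribution. Third, the weights are semialgebraic functions of the data and hence computable in principle, but we give no practical algorithm and report no numerical experiments.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:if}}\label{app:if}
Clearly $|\psi_{DP}|\le2N$. Let $\lambda_m=f_m^{1-\alpha}/\sum_jf_j^{1-\alpha}$. Since $\sum_m\nabla f_m=0$, we have $\sum_m\lambda_mq_m=0$, and so
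\[
q_y=\sum_m\lambda_m(q_y-q_m)=\sum_m\lambda_m\{\psi_{DP}(y,x)-\psi_{DP}(m,x)\}.
\]
Together with $|a-b|\le1$, this gives
\begin{equation}\label{eq:two}
\tfrac12N(x)\le\max_y|\psi_{DP}(y,x)|\le2N(x),\qquad |\psi_\gamma-\psi_{DP}|\le|\zeta| .
\end{equation}

(i) The $\beta$-component of $q_1$ is $-G(u_1)^{\alpha-1}g(u_1)x$. On a level set of $x^\top\beta$ the scalar factor is a nonzero constant and $x$ is unbounded. Now apply \eqref{eq:two}.

(ii) In view of \eqref{eq:two}, it remains to show that redescendence of $\psi_\gamma$ forces $\zeta=0$. Take $y=1$ and let $t=x\beta\to+\infty$. Then $a\to0$ and $b\to1$, so $\psi_{DP}(1,x)\to-\zeta$. We have $\psi_{DP}=\nabla_\theta\ell$, where $\ell=a/\alpha-b/(1+\alpha)$ is bounded. Regard $\ell$ as a function of $t$.

The $\beta$-component of $\psi_{DP}$ is $t\ell'(t)/\beta$. A nonzero limit would make $\ell$ unbounded, so its limit is zero. For $l\ge2$, the $\delta_l$-component is at most $g(\delta_l-t)$ in absolute value. Its limit is zero because $g$ is integrable. Finally, the sum of all $\delta$-components is $-\ell'(t)\to0$. Hence $\zeta=0$.

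(iii) Fix $m$, and regard $f_m$ and $\phi=f_m^\alpha$ as functions of $t=x\beta$. The function $\phi$ has finite limits at $\pm\infty$, and $\phi'$ is monotone there. Hence, in each tail, $\phi'$ has constant sign and $|\phi'|$ decreases to zero. It follows that
\[
|t\phi'(t)|\le2|\phi(t)-\phi(t/2)|\to0 .
\]
This settles the $\beta$-component of $q_m$. For $m\in\{1,M\}$, the only nonzero $\delta$-component is $-\phi'/\alpha\to0$.

For $1<m<M$, the nonzero $\delta$-components are $\pm g(u_l)f_m^{\alpha-1}$ with $l\in\{m-1,m\}$. For large $|t|$, monotonicity of $g$ shows that the smaller of the two values $g(u_l)$ is at most $f_m/(\delta_m-\delta_{m-1})$. The two values differ by $|f_m'|$. Therefore
\[
g(u_l)f_m^{\alpha-1}\le\frac{|\phi'|}{\alpha}+\frac{f_m^\alpha}{\delta_m-\delta_{m-1}}\to0 .
\]
This proves (iii). \qed

\subsection{Properties of the weights}\label{app:w}
Here $I$ denotes the identity map.

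\begin{lem}\label{lem:geom}
Let $F$ be a probability distribution.
\begin{enumerate}
\item[(a)] $\liminf_{r\to\infty}S_r(I;F)\ge1-\Delta$, and $S_r(A;F)\ge S_{r/\sigma}(I;F)$ whenever $\tau(A,I)\le\sigma$.
\item[(b)] If $r_j/\tau(A_j,I)\to0$, then $S_{r_j}(A_j;F)\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $r_j\to\infty$ and let $v_j$ be unit vectors. Passing to a subsequence, assume $v_j\to v$. Every $x$ with $v^\top\tx\ne0$ eventually satisfies $|\tx|\le r_j$ and $|v_j^\top\tx|\ge1/r_j$. The set $\{v^\top\tx=0\}$ is a hyperplane or is empty, so Fatou's lemma gives the first claim.

For the second claim, let $v$ be a unit vector. Then $|A^\top v|\ge1/\sigma$. With $v'=A^\top v/|A^\top v|$, the inequalities $|\tx|\le r/\sigma$ and $|v'^\top\tx|\ge\sigma/r$ imply $|A\tx|\le r$ and $|v^\top A\tx|\ge1/r$.

(b) Write $\tau_j=\tau(A_j,I)$. Arguing along subsequences, we may assume that $\tau_j=\|A_j^{-1}\|$ for all $j$ or that $\tau_j=\|A_j\|$ for all $j$.

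In the first case choose a unit vector $v_j$ with $|A_j^\top v_j|=1/\tau_j$. Then $|v_j^\top A_j\tx|\ge1/r_j$ implies $|\tx|\ge\tau_j/r_j$, an event whose probability tends to zero.

In the second case a leading right singular vector $\omega_j$ of $A_j$ satisfies $|A_j\tx|\ge\tau_j|\omega_j^\top\tx|$. We may assume $\omega_j\to\omega$. Let $v_j$ be the unit vector in the direction of $A_j^{-\top}\omega$. Then
\[
\{|A_j\tx|\le r_j,\ |v_j^\top A_j\tx|\ge1/r_j\}\subset\{|\omega_j^\top\tx|\le r_j/\tau_j,\ \omega^\top\tx\ne0\}.
\]
Each $x$ belongs to only finitely many of the sets on the right, so their probabilities tend to zero.
\end{proof}

Let $\cG$ consist of all functions
\[
\mathbf 1(|A\tx|\le r,\ |v^\top A\tx|\ge1/r)\qquad\text{and}\qquad (Mt)^{-1}e(y,Ax;\theta)\mathbf 1(|A\tx|\le t)
\]
with $|v|=\|\theta\|=1$. They take values in $[0,1]$. For a signed measure $\mu$ put
\[
\|\mu\|_{\cG}=\sup_{\phi\in\cG}\Bigl|\int\phi\,d\mu\Bigr|,\qquad \|\mu\|_{\cG,R}=\sup_{\phi\in\cG}\Bigl|\int_{B_R}\phi\,d\mu\Bigr| .
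\]

\begin{lem}\label{lem:local}
Let $F$ be overlapping and let $0\le\epsilon<1-\Delta$. For $\eta>0$, let $\cN$ be the set of measures $F'+\nu$, where $F'$ is a probability distribution with $\|F'-F\|_{\cG}\le\eta$ and $\nu$ is a nonnegative measure of mass at most $\epsilon$. There are $\eta,R,C>0$ such that, for all $P,P'\in\cN$:
\begin{enumerate}
\item[(a)] $0<K(P)<\infty$, and $w(\cdot;P)$ is continuous and vanishes outside $B_R$;
\item[(b)] $\sup_x|w(x;P)-w(x;P')|\le C\|P-P'\|_{\cG,R}$;
\item[(c)] $\int w(x;P)e(y,x;\theta)\,dP\ge\|\theta\|/C$ for all $\theta$, and $\int w(x;P)\,dP\ge1/C$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\kappa=(1-\Delta-\epsilon)/5$. For each $\theta$ with $\|\theta\|=1$, overlap gives a $t$ with $\int_{|\tx|\le t}e\,dF>0$, and this inequality persists in a neighbourhood of $\theta$. By compactness, $U_0=U_{t_*}(I;F)/2>0$ for some $t_*\ge1$. Let $\eta=\min\{\kappa,U_0/(Mt_*)\}$. Then $U_t(I;P)\ge U_0$ for all $t\ge t_*$ and $P\in\cN$.

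\emph{Step 1: distant competitors lose.} We claim that for each $\sigma\ge1$ there is $D(\sigma)$ such that, for all $P\in\cN$,
\begin{equation}\label{eq:win}
\tau(A,I)\le\sigma,\quad \tau(A,A')\ge D(\sigma)\quad\Longrightarrow\quad\Gamma(A,A';P)\ge\kappa\,\tau(A,A').
\end{equation}
Write $\tau=\tau(A,A')$. By submultiplicativity, $\tau(A',I)\ge\tau/\sigma$, so $\sqrt\tau/\tau(A',I)\le\sigma/\sqrt\tau$. For large $\tau$, Lemma \ref{lem:geom} therefore gives $S_{\sqrt\tau}(A;F)\ge1-\Delta-\kappa$ and $S_{\sqrt\tau}(A';F)\le\kappa$, uniformly in $A$ and $A'$. Hence
\[
S_{\sqrt\tau}(A;P)-S_{\sqrt\tau}(A';P)\ge(1-\Delta-2\kappa)-(2\kappa+\epsilon)=\kappa .
\]

\emph{Step 2: only bounded candidates matter.} Let $t_0=\max\{t_*,D(1)\}$ and $k_0=t_0^{-2}\min\{U_0,\kappa t_0\}$. By \eqref{eq:win}, $K(P)\ge k(I,t_0;P)\ge k_0>0$.

The competitor $A'=\mathrm{diag}(1,t,\dots,t)A$ has $\tau(A,A')=t$. It satisfies $\Gamma(A,A';P)\le2t$, because $P$ has mass at most $2$. Thus $k(A,t;P)\le2/t$ and $K(P)\le2$. Put
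\[
t_1=4/k_0\ge t_0,\qquad \cK=\{(A,t):\tau(A,I)\le t_1,\ 1\le t\le t_1\}.
\]
If $t>t_1$, then $k(A,t;P)\le k_0/2$. If $t\le t_1<\tau(A,I)$, then $I$ is an admissible competitor, and $\Gamma(A,I;P)=-\Gamma(I,A;P)<0$ by \eqref{eq:win}. So $k\le K(P)/2$ outside $\cK$, and the suprema defining $K$ and $w$ may be restricted to $\cK$. It follows that $w$ is Lipschitz in $x$ and vanishes for $|\tx|\ge ct_1^2$.

\emph{Step 3: only bounded competitors matter.} Let $(A,t)\in\cK$ and $t_2=\max\{D(t_1),2t_1/\kappa\}$. A competitor with $\tau(A,A')>t_2$ has $\Gamma>2t_1\ge2t$ by \eqref{eq:win}, whereas the competitor in Step 2 has $\Gamma\le2t$. So the infimum defining $k$ may be restricted to $t\le\tau(A,A')\le t_2$.

Put $R=\max\{ct_1^2,t_1t_2^{3/2}\}$. Then (a) holds, and all sets and integrals that remain in the definition of $k$ concern only $B_R$. Consequently, on $\cK$,
\[
|k(A,t;P)|\le2t_2,\qquad |k(A,t;P)-k(A,t;P')|\le\max\{Mt_1,2t_2\}\,\|P-P'\|_{\cG,R}.
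\]
The second bound also holds for $|K(P)-K(P')|$. Since $K\ge k_0$ on $\cN$, part (b) follows from \eqref{eq:w}.

\emph{Step 4: the weighted data overlap.} Choose $(A,t)\in\cK$ with $k(A,t;P)\ge7K(P)/8$. On $\{|A\tx|\le t\}$ we have $w\ge3/4-1/c\ge1/4$. Since $e(y,x;\theta)=e(y,Ax;\theta^A)$ is positively homogeneous in $\theta$,
\[
\int we\,dP\ge\frac14\|\theta^A\|\,U_t(A;P)\ge\frac{7k_0}{32t_1}\|\theta\| .
\]
On $B_R$ we have $e\le M(1+R)\|\theta\|$, which gives the lower bound for $\int w\,dP$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
We keep the notation of Lemma \ref{lem:local}, and allow $C$ to increase from line to line. For $P=F'+\nu\in\cN$, the lemma gives
\begin{equation}\label{eq:tv}
\|P^w-F'^w\|_{TV}\le C\,\nu(B_R).
\end{equation}
Indeed, the two weight functions differ by at most $C\nu(B_R)$, the weighted mass of $\nu$ is at most $\nu(B_R)$, and the normalizing constants are bounded below.

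\begin{lem}\label{lem:min}
\begin{enumerate}
\item[(a)] The sets $T(P)$, $P\in\cN$, are nonempty and lie in a common compact set.
\item[(b)] Let $F$ be regular. There are $\eta',C>0$ with the following property. If $P'\in\cN$ and $P'^w$ is within Prokhorov distance $\eta'$ of $F^w$, then $T(P')$ is a single stationary point of $d(\cdot;P'^w)$, and
\[
\|T(P)-T(P')\|\le C\|P^w-P'^w\|_{TV}\qquad\text{for all }P\in\cN .
\]
Moreover, $T(P')\to T(F)$ as $P'^w\to F^w$ weakly.
\end{enumerate}
\end{lem}
\begin{proof}
(a) We have $\bar e=\sum_l\{G(u_l)(-u_l)_++(1-G(u_l))(u_l)_+\}$. Each summand is continuous and is $o(|u_l|)$ as $|u_l|\to\infty$. Hence $\sup_{B_R}\bar e=o(\|\theta\|)$ as $\|\theta\|\to\infty$. On the other hand, $\int e\,dP^w\ge\|\theta\|/C$ by Lemma \ref{lem:local}(c). The sets $\Theta(P^w)$ are therefore uniformly bounded. They are closed and contain $0$.

Taking $\beta=0$ and $\delta=(-1,0,\dots,0)$ in Lemma \ref{lem:local}(c) shows that $P^w(y=1)\ge1/C$. Since $f_1>0$, both criteria are finite and continuous on $\bar\Theta$. So the minimum is attained.

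(b) All $P^w$ are supported in the compact set $B_R$. If $P_j^w\to F^w$ weakly, then the criterion and the constraint function converge uniformly on compact subsets of $\bar\Theta$. The first two derivatives of the criterion converge uniformly on compact subsets of $\Theta$.

Let $\theta_0=T(F)$ and $\theta_j\in T(P_j)$. The point $\theta_0$ is feasible for all large $j$, because its constraint is strict. Every limit point of $\theta_j$ is thus feasible for $F^w$ and has criterion value at most $d(\theta_0;F^w)$. By uniqueness and (a), $\theta_j\to\theta_0$.

Consequently there are $\eta',\lambda>0$ and an open ball around $\theta_0$, with closure in $\Theta$, with the following properties whenever $P^w$ is within Prokhorov distance $2\eta'$ of $F^w$. The ball is feasible, it contains $T(P)$, and on it all eigenvalues of $\nabla^2d(\cdot;P^w)$ are at least $\lambda$. So $T(P)$ is a single stationary point. For two such measures, with $\theta=T(P)$ and $\theta'=T(P')$,
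\[
\lambda|\theta-\theta'|\le|\nabla d(\theta';P^w)|=|\nabla d(\theta';P^w)-\nabla d(\theta';P'^w)|\le C\|P^w-P'^w\|_{TV}.
\]
The Prokhorov distance is at most the total variation distance, so this proves the inequality when $\|P^w-P'^w\|_{TV}\le\eta'$. Otherwise it follows from (a) with a larger $C$.
\end{proof}

We now prove the theorem. Take $\epsilon=\rho_0/(1-\rho_0)$, which is less than $1-\Delta$. Then $P$ is proportional to $F+\nu\in\cN$ with $\nu=\rho Q/(1-\rho)$, and proportional measures have the same estimate.

Part (i) is Lemma \ref{lem:min}(a). By Lemma \ref{lem:local}(a) and (b), deleting the part of $\nu$ outside $B_R$ changes neither $w$ nor $P^w$. This proves (ii). Part (iii) follows from \eqref{eq:tv} and Lemma \ref{lem:min}(b) with $P'=F'=F$, since $\nu(B_R)\le2\rho Q(B_R)$.

For (iv), let $\theta_0$ be the true parameter. By Lemma \ref{lem:local}, $F^w$ is overlapping and has bounded support. It has the same conditional law as $F$, so it is a model distribution with parameter $\theta_0$. The constraint function vanishes at $\theta_0$.

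Young's inequality for $d_{DP}$, and H\"older's inequality for $d_\gamma$, give $d(\theta;F^w)\ge d(\theta_0;F^w)$ on $\bar\Theta$. Equality requires $f(\cdot|x;\theta)$ and $f(\cdot|x;\theta_0)$ to be proportional, hence equal, $F^w$-almost surely. Since $G$ is strictly increasing, all $u_l$ then agree almost surely, and $\theta=\theta_0$. The Hessian is positive definite by \eqref{eq:J}. Thus $F$ is regular.

Finally, let $Q$ be the point mass at $(y_o,x_o)$. At $\theta_0$, the function $\psi$ has conditional mean zero under $F$ for any value of $\zeta$. Hence
\[
\int\psi\,dP^w=\rho\,\frac{w(x_o;P)\,\psi(y_o,x_o)}{\int w(\cdot;P)\,dP}.
\]
As $\rho\to0$, we have $w(\cdot;P)\to w(\cdot;F)$ uniformly, $P^w\to F^w$, and $T(P)-\theta_0=O(\rho)$. Expanding $\nabla d(T(P);P^w)=0$ around $\theta_0$ and using \eqref{eq:grad} gives $T(P)-\theta_0=\rho\,IF_w(y_o,x_o)+o(\rho)$. The function $IF_w$ is continuous and vanishes outside $B_R$. \qed

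\subsection{Proof of Theorem \ref{thm:opt}}\label{app:opt}
The map $v\mapsto F(v^\top\tx=0)$ is upper semicontinuous on the unit sphere. So some hyperplane $L=\{\omega^\top x=\omega_0\}$ has probability $\Delta$. Let $F_1$ be the restriction of $F$ to $\{x\notin L\}$. For $v\in\R^p$ with $\omega^\top v>0$, define
\[
A_vx=x+(\omega^\top x-\omega_0)v,\qquad\text{so that}\qquad A_v^{-1}x=x-\frac{\omega^\top x-\omega_0}{1+\omega^\top v}\,v .
\]
The distributions
\[
P_v=\frac{F+A_vF_1}{2-\Delta},\qquad P'_v=\frac{F+A_v^{-1}F_1}{2-\Delta}
\]
are contaminations of $F$ with ratio $\rho^*$. Since $A_v$ fixes $L$ pointwise, $A_vP'_v=P_v$. By equivariance, if $T(P_v)$ contains a point with coefficient $\beta_v$, then $T(P'_v)$ contains one with coefficient
\begin{equation}\label{eq:shift}
\beta'_v=\beta_v+(v^\top\beta_v)\,\omega .
\end{equation}
Let $\beta_0\ne0$ be the coefficient of $T(F)$. Choose $v_0$ with $\omega^\top v_0>0$ and $v_0^\top\beta_0\ne0$.

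(i) Suppose that \eqref{eq:main} holds, and take $v=jv_0$ with $j\to\infty$. Then $(A_vF_1)(B_R)\to0$, so $\beta_v\to\beta_0$. By \eqref{eq:shift}, $|\beta'_v|\to\infty$. This contradicts \eqref{eq:main} for $P'_v$.

(ii) Take $v=v_0+jv_1$, where $v_1\ne0$ and $\omega^\top v_1=0$. For large $j$ we have $v^\top\beta_0\ne0$, and each of $A_vF_1$ and $A_v^{-1}F_1$ consists of $n-h$ observations outside $B_R$. If both additions left $T$ unchanged, \eqref{eq:shift} would give $v^\top\beta_0=0$. \qed

\subsection{Proof of Theorem \ref{thm:asy}}\label{app:asy}
For each $y$, the subgraphs of the functions in $\cG$ are described by a bounded number of polynomial inequalities of bounded degree. So $\cG$ and its restriction to $B_R$ are uniformly bounded VC-subgraph classes, and therefore Glivenko--Cantelli classes \citep[Sections 2.4 and 2.6]{vw}. Thus $\|F_n-F\|_{\cG}\to0$ and $\|F_n-F\|_{\cG,R}\to0$ almost surely. These suprema are taken over Borel-parametrized families and are universally measurable. The weights $w_n=w(\cdot;F_n)$ are semialgebraic in the data by the Tarski--Seidenberg theorem, and hence measurable.

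(i) Almost surely, $F_n\in\cN$ for all large $n$. By Lemma \ref{lem:local}, $w_n\to w=w(\cdot;F)$ uniformly, and so $F_n^w\to F^w$ weakly. Apply Lemma \ref{lem:min}(b) and \eqref{eq:tv} with $P'=F'=F_n$, where $\nu$ puts mass $1/n$ on each added observation. This proves (i), and also that $\hat\theta\to T(F)$.

(ii) By (i), it suffices to find the limit law of $\hat\theta$. Let $\phi$ be a coordinate of $(\psi_{DP},a-b)\mathbf 1_{B_R}$ at the true parameter, and let $\phi_i=\phi(y_i,x_i)$. The function $\phi$ is bounded and has conditional mean zero. We show that
\begin{equation}\label{eq:rep}
n^{-1/2}\sum_i\{w_n(x_i)-w(x_i)\}\phi_i\overset{p}{\to}0,
\end{equation}
by a replacement argument familiar from algorithmic stability \citep{bousquet}.

Let $\Omega_n=\{\|F_n-F\|_{\cG}\le\eta\}$. The variable $\|F_n-F\|_{\cG}$ has mean tending to zero, and it changes by at most $1/n$ when one observation is replaced. The bounded differences inequality \citep{mcdiarmid} gives $\Pr(\Omega_n^c)\le\exp(-n\eta^2/2)$ for large $n$.

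Put $W=(w_n-w)\mathbf 1_{\Omega_n}$, so that $\|W\|_\infty\le1$ and $\E\|W\|_\infty\to0$. Let $W'$ be the same function computed after replacing the first two observations by independent copies. It is independent of those two observations, so $\E[W'(x_1)W'(x_2)\phi_1\phi_2]=0$. When both samples satisfy $\Omega_n$, Lemma \ref{lem:local}(b) gives $\|W-W'\|_\infty\le C/n$. Hence
\[
\bigl|\E[W(x_1)W(x_2)\phi_1\phi_2]\bigr|\le C\bigl\{n^{-1}\E\|W\|_\infty+\Pr(\Omega_n^c)\bigr\}=o(1/n).
\]
Also $\E[W(x_1)^2\phi_1^2]\to0$. Therefore $\E\{\sum_iW(x_i)\phi_i\}^2=o(n)$, which proves \eqref{eq:rep}.

Now expand $\nabla d(\hat\theta;F_n^w)=0$ around $\theta$. The Hessian, $\zeta$ and the normalizing constants converge to their population values. Using \eqref{eq:grad} and \eqref{eq:rep}, we obtain
\[
\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_iIF_w(y_i,x_i)+o_p(1),
\]
and the central limit theorem applies. By \eqref{eq:J}, $\int IF_w\,s_y^\top dF$ is the identity matrix, so $V$ is nonsingular.

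The weights of the enlarged sample converge uniformly to $w$ in probability, by Lemma \ref{lem:local}(b). Only $o_p(n)$ added observations have positive weight, and all integrands are continuous on $B_R$ and in $\theta$. Hence $n\hat\Sigma\to V$ in probability, which gives the limit of the test statistic.

(iii) The weights do not depend on $\alpha$. As $\alpha\to0$, we have $\zeta\to0$ and $\psi\to s_y$ uniformly on $B_R$. So $V\to\mathcal I_1^{-1}\mathcal I_2\mathcal I_1^{-1}$, where $\mathcal I_j=\int w^js_ys_y^\top dF$. The scores $k$ do not depend on $c$, so \eqref{eq:w} shows that $w\uparrow1$ pointwise as $c\to\infty$. By dominated convergence, $\mathcal I_1$ and $\mathcal I_2$ both tend to $\mathcal I$. \qed

\end{document}
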